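# Reinforcement learning with a convergence guarantee: for plants of finite value, a control Lyapunov function near infinity suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability guarantees in reinforcement learning (RL) commonly rest on a control Lyapunov function (CLF) or a nominal controller that already solves the stabilization problem. This work determines how much of that knowledge is needed. The plants are unknown and locally Lipschitz, the input set is compact, and the value function is finite and tends to zero at the origin. Measurements are exact and sampling is event-triggered. It is shown that one controller can drive a class of such plants to the origin if and only if one controller can bring them all into a common ball. A possibly nonsmooth CLF that is valid outside a known bounded set is enough, and no model is needed. For a continuous value function, the same actor-critic scheme is near-optimal in all but an arbitrarily sparse set of repeated runs to a target ball. Conversely, in dimension at least two and for a smooth CLF, under nondegeneracy conditions, no controller succeeds if the decay condition is waived on an unbounded open set, however thin. An example shows that convergence cannot be strengthened to finite cost in a single run.

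*Keywords:* Reinforcement learning control, universal adaptive control, Lyapunov methods, limits of feedback

## 1. Introduction

Let a plant with unknown dynamics $f$ be given by
$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\quad u\in\mathbb U, \tag{1}$$
and let its value function for a running cost $\rho$ be
$$J^*(x_0):=\inf\int_0^\infty\rho(x(t),u(t))\,\mathrm dt,\qquad x(0)=x_0. \tag{2}$$
The infimum is over measurable inputs for which $x(t)$ exists for all $t\ge0$ and tends to zero. Werbos (1998) proposed that critics approximating $J^*$ could lead to universal stable adaptive controllers.

Osinenko et al. (2020) guarantee practical stability of an RL-method by constraining its critic with a model and a global CLF. They justify the CLF by noting that stabilizability is needed in any case and implies that a CLF exists. Their algorithm, however, has to know this function. This raises the question of where a CLF has to be known, and where it is enough that the problem (2) is solvable.

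Existing guarantees may be grouped by what they presuppose:

- (a) a nominal policy that already reaches the goal (Yaremenko et al., 2022; Malaniya et al., 2026), or a smooth global CLF (Scheinker and Krstić, 2013);
- (b) a model, together with excitation or persistent feasibility (Vamvoudakis and Lewis, 2010; Osinenko, 2026);
- (c) a parameterized family of models with associated controllers (Lopez and Slotine, 2021; Ho et al., 2021);
- (d) a searchable family of controllers that contains a stabilizing one (Mårtensson, 1985; Fu and Barmish, 1986; for nonlinear plants, Pomet, 1992; Ilchmann, 1997).

Limits of feedback under nonparametric uncertainty were found by Xie and Guo (2000) in discrete time, where they depend on the size of the uncertainty.

The **contribution** of this work is an answer to the above question for locally Lipschitz plants whose value function is finite and tends to zero at the origin.

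1. For any class of such plants, reaching a common ball can be upgraded to convergence to the origin (Theorem 1). If $J^*$ is continuous, almost all repeated runs to a target ball are also near-optimal (Theorem 2).
2. A Lipschitz CLF outside a known bounded set provides the common ball (Theorem 3).
3. Boundedness of that set is necessary for $n\ge2$ and a smooth CLF, under nondegeneracy conditions. This holds even against randomized controllers that observe continuously and know the model up to an arbitrarily small error (Theorem 4).
4. Even a global CLF does not in general allow finite cost to be guaranteed in a single run (Theorem 5).

In outline, the method is:
$$\begin{aligned}
&\hat J(x):=\text{least cost claimed at }x\text{ by a plan not yet refuted}&&(\text{Critic}),\\
&\text{run that plan, and refute it if the claim fails}&&(\text{Actor}).
\end{aligned}$$
Discarding candidates on evidence is the idea of group (d) and of Safonov and Tsao (1997). Optimism and options are standard in RL (Brafman and Tennenholtz, 2002; Sutton et al., 1999). In group (d) the search eventually settles. Here it may fail infinitely often, because every scale near the origin can hold new unknown dynamics. The main step is to make these failures compatible with convergence.

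*Notation.* $\mathcal B_R$ is the closed ball of radius $R$ about the origin. A rational ball is an open ball with rational center and radius, and $a_+:=\max\{a,0\}$.

## 2. Preliminaries

Throughout, $\mathbb U\subset\mathbb R^m$ is nonempty and compact. The cost $\rho\ge0$ is locally Lipschitz, with $\rho(x,u)>0$ for $x\ne0$. A *plant* is a locally Lipschitz map $f:\mathbb R^n\times\mathbb U\to\mathbb R^n$.

**Definition 1.** A plant is *of finite value* if $J^*$ is finite everywhere and $\sup_{\mathcal B_r}J^*\to0$ as $r\to0$.

A sample-and-hold (SH) controller applies a sequence of constant inputs, called *holds*. Before each hold it reads the time, the state and the accumulated cost, and chooses an input and a finite duration. It may also prescribe a ball and a cost threshold. The hold then ends early if the state reaches the boundary of the ball or the cost reaches the threshold. Such triggers are allowed because no growth bound on $f$ is known, so a purely timed hold could contain a finite escape time. The controller may depend on $n,\mathbb U,\rho$ and on the class of plants, but not on $f$.

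**Definition 2.** A class $\mathcal F$ of plants is

- *absorbable* if there are $R$ and one SH controller, the *fallback*, that brings every plant in $\mathcal F$ from every state into $\mathcal B_R$ after finitely many holds;
- *regulable* if one SH controller yields, for every plant in $\mathcal F$ and every initial state, a solution on $[0,\infty)$ with finitely many holds in bounded time and with $x(t)\to0$.

**Definition 3.** Let $V:\mathbb R^n\to\mathbb R_{\ge0}$ be locally Lipschitz and radially unbounded, and let $H\subset\mathbb R^n$ be open. Write
$$\mathcal D_bV(x):=\liminf_{h\downarrow0}\frac{V(x+hb)-V(x)}h .$$
The class $\mathcal F(V,H)$ consists of all plants of finite value such that
$$\inf_{u\in\mathbb U}\mathcal D_{f(x,u)}V(x)\le-w(x)\qquad\text{for all }x\notin H, \tag{3}$$
where $w$ is some continuous function on $\mathbb R^n\setminus H$ that is positive away from the origin. The function $w$ may depend on the plant.

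The negative results concern a much larger class of controllers.

**Definition 4.** A *local controller* assigns a measurable input on $[0,\infty)$ to each forward complete plant, initial state and outcome $\omega$ of a probability space, with $x(t)$ measurable in $\omega$. For a fixed initial state and $\omega$, the following is required. If two plants agree, for all $u$, near the arc $x([0,T])$ produced by one of them, then they receive the same input on $[0,T]$.

Every SH controller is local, with its input extended by a constant if the holds accumulate.

Fix a dense sequence $a_1,a_2,\dots$ in $\mathbb U$. A *plan* is a finite sequence of holds with values among the $a_i$, rational durations, and total duration at least $1$. The next lemma is a uniform form of the classical chattering approximation.

**Lemma 1.** *For $\Lambda,T\ge1$, an integer $\ell\ge2$ and $\eta\in(0,1)$, there are a finite set $\mathcal P$ of plans and $d\in(0,1)$ with the following property. Let $f$ be any plant that is bounded by $\Lambda$ and $\Lambda$-Lipschitz on $\mathcal B_\ell\times\mathbb U$. Let $x(\cdot)$ be a trajectory on $[0,t_1]$, $1\le t_1\le T$, that stays in $\mathcal B_{\ell-1}$ and has cost $J$. Then some plan in $\mathcal P$, started at any point within $d$ of $x(0)$, stays in the interior of $\mathcal B_\ell$, ends within $\eta$ of $x(t_1)$, and costs less than $J+\eta$.*

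*Proof.* For an integer $M$, put $h:=1/M$ and $e_M:=\max_{u\in\mathbb U}\min_{i\le M}\|u-a_i\|$, so that $e_M\to0$. Let $\mathcal P$ consist of the plans of duration at most $T$ with values in $\{a_1,\dots,a_M\}$ and hold durations that are multiples of $h^3$.

On each interval $[kh,(k+1)h]\subset[0,t_1]$, let $m_i$ be the time during which $a_i$ is the first nearest point to $u(t)$ among $a_1,\dots,a_M$. Rounding partial sums gives multiples $m_i'$ of $h^3$ with $\sum m_i'=h$ and $\sum|m_i-m_i'|\le h^2$. The plan applies each $a_i$ for the time $m_i'$ on this interval.

Append the accumulated cost to the state, and let $E_k$ be the distance between the two extended states at time $kh$. While the plan's trajectory stays in $\mathcal B_\ell$, freezing both states at time $kh$ gives
$$E_{k+1}\le(1+Ch)E_k+Ch(h+e_M),$$
where $C$ depends only on $\Lambda,\ell,\rho$. By Gronwall's inequality the distance is at most $C'(d+h+e_M)$ at all times, with $C'$ also independent of $f$. Choose $d$ and $M$ so that $C'(d+h+e_M)+\Lambda h<\eta$. Then the boundary of $\mathcal B_\ell$ is never reached. The plan ends less than $h$ before $t_1$, so the other two claims follow. ∎

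The actor-critic scheme can now be set up. Let a fallback with radius $R>1$ be given, noting that $R$ can always be enlarged. Choose a target radius $r\in(0,1]$ and put
$$D_0:=\mathcal B_R,\qquad D_j:=\mathcal B_{r_j},\quad r_j:=2^{1-j}r\quad(j\ge1).$$

An *option* $(O,p,c,\ell)$ consists of a rational ball $O$, a plan $p$, a rational *claim* $c>0$ and an integer $\ell$ with $O\subset\mathcal B_\ell$. It is executed from a point of $O$ by applying $p$. The execution is aborted as soon as $\|x\|=\ell$ or its cost reaches $c$. It *succeeds at level $j$* if it is not aborted and ends in $D_{j+1}$. An option is *valid at level $j$* if it succeeds from every point of $O$.

Enumerate all options as $o_i=(O_i,p_i,c_i,\ell_i)$. Each level $j$ keeps a counter $N_j$ and a set $X_j$ of refuted indices, initially empty. Its critic is
$$\hat J_j(x):=\min\{c_i:\ i\le N_j,\ i\notin X_j,\ x\in O_i\}. \tag{4}$$

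**Scheme $\mathcal{AC}$.** Run the fallback until $x\in\mathcal B_R$, set $j=0$, and repeat:

- **(S1)** Increase $N_j$, if necessary, until the set in (4) is nonempty.
- **(S2)** Execute an option attaining the minimum in (4). If it fails, add its index to $X_j$.
- **(S3)** After a success, replace $j$ by $j+1$. After a failure, restart the fallback if $x\notin\mathcal B_R$, and then replace $j$ by the largest $i\le j$ with $x\in D_i$.

Thus $x\in D_j$ whenever (S1) is entered. During an execution, the unspent claim decays at the rate $\rho$ and must stay positive. This is a Lyapunov-like constraint that is checked on data.

It remains to initialize the counters. Put $N_0:=1$. For $j\ge1$, let $q_j>0$ be the minimum of $\rho$ over $r_{j+1}/2\le\|x\|\le1$, $u\in\mathbb U$. Take $\mathcal P$ and $d$ from Lemma 1 for
$$\Lambda=j,\qquad T=1+1/q_j,\qquad \ell=2,\qquad \eta=r_{j+1}/2. \tag{5}$$
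Cover $D_j$ by finitely many rational balls in $\mathcal B_2$ of diameter less than $d$. Let $\mathcal O_j$ be the finite set of options formed from these balls, the plans in $\mathcal P$, the claims $1/j,2/j,\dots,2$, and $\ell=2$. Choose the initial $N_j$ so that $\mathcal O_j\subset\{o_1,\dots,o_{N_j}\}$. None of these choices depends on the plant.

## 3. Main Results

The first result reduces convergence to the task of reaching a fixed ball of any size.

**Theorem 1.** *A class of plants of finite value is regulable if and only if it is absorbable. In that case $\mathcal{AC}$ regulates it.*

*Proof.* A regulating controller reaches $\mathcal B_1$ after finitely many holds, which gives one direction. For the other, fix a plant in the class and run $\mathcal{AC}$.

*Step 1: each level has finitely many failures.* Let $x\in\mathbb R^n$ and let $c>J^*(x)$ be rational. Some trajectory from $x$ costs less than $c$ and lies in $\mathcal B_{r_{j+1}/2}$ at a time $t_1\ge1$. Lemma 1, with large $\ell,\Lambda,T$ and small $\eta$, gives the following fact.

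> **(F)** There is an option with claim $c$, valid at level $j$, whose ball contains $x$ and is as small as desired.

By compactness, finitely many valid options cover $D_j$. Let their indices be at most $N_j^*$. Valid options are never refuted, so (S1) never raises $N_j$ beyond $N_j^*$. Each failure at level $j$ adds a new index $i\le N_j$ to $X_j$. Hence there are finitely many such failures.

*Step 2: executions at deep levels stay near the origin.* Put
$$\bar J_j:=\sup_{D_j}J^*,\qquad \bar c_j:=\bar J_j+2/j+r_j,$$
so that $\bar c_j\to0$. Let $\beta_j$ be the supremum of $\|x(t)\|$ over all trajectories that start in $D_j$ and cost at most $\bar c_j$.

Crossing the shell $\varepsilon/2\le\|x\|\le\varepsilon$ costs at least $\varepsilon q/(2\bar f)$, where $q>0$ is the minimum of $\rho$ there and $\bar f>0$ bounds $\|f\|$ there. Therefore $\beta_j\to0$.

Let $j$ be so large that $\bar c_j<1$, $\beta_j\le1$, and $f$ is bounded by $j$ and $j$-Lipschitz on $\mathcal B_2\times\mathbb U$. From any $x\in D_j$ there is a trajectory on $[0,\infty)$ of cost less than $\bar J_j+1/j$. It stays in $\mathcal B_1$. It visits $\mathcal B_{r_{j+1}/2}$ during $[1,1+1/q_j]$, since otherwise it would cost at least $1$.

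By Lemma 1 and (5), $\mathcal O_j$ contains a valid option whose ball contains $x$ and whose claim is at most $\bar c_j$. This option is never refuted, so
$$\hat J_j\le\bar c_j\quad\text{on }D_j\text{ at all times.}$$
Consequently, for large $j$, every execution at level $j$ stays in $\mathcal B_{\beta_j}$, whether or not it succeeds.

*Step 3: the level tends to infinity.* Each execution and each call of the fallback takes finitely many holds, so the loop is repeated infinitely often. Fix $i\ge1$. Choose $I>i$ such that Step 2 applies and $\beta_j\le r_i$ for all $j\ge I$.

By Step 1, there are eventually no failures at levels below $I$. From then on, a pass at a level below $I$ raises the level by one. A pass at a level $j\ge I$ ends in $D_i$, and so leads to a level at least $i$. Thus the level is eventually always at least $i$.

It follows that there are infinitely many successes. Each lasts at least one time unit, so the solution exists on $[0,\infty)$ and the holds do not accumulate. Eventually the fallback is no longer called, and Step 2 gives $x(t)\to0$. ∎

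**Remark 1.** If only convergence matters, $\rho$ is a design choice. Suppose that suitable inputs achieve $\|x(t)\|\le\beta(\|x_0\|,t)$, where $\beta\in\mathcal{KL}$ and $\beta(s,t)=O(1/\log t)$ for each $s$. By dominated convergence, the plant is of finite value for $\rho=\exp(-\|x\|^{-2})$. One cost therefore covers all exponential, polynomial and logarithmic rates of this kind.

Next, let $\mathcal{AC}$ be run in episodes $e=1,2,\dots$ from arbitrary states $x_0^e\in\mathcal B_R$. An episode starts at level $0$ and ends at the first success, hence in $\mathcal B_r$. The memory $(N_0,X_0)$ is retained. Fix any nondecreasing unbounded $\nu:\mathbb N\to\mathbb N$, and replace $N_0$ by $\max\{N_0,\nu(e)\}$ before episode $e$.

**Theorem 2.** *For each plant in an absorbable class of plants of finite value, every episode ends after finitely many holds. If $g>J^*$ is continuous on $\mathcal B_R$, there is $C$ such that, for every $E$, at most $\nu(E)+C$ of the first $E$ episodes cost $g(x_0^e)$ or more. If $J^*$ is continuous, this applies to $g=J^*+\varepsilon$ for every $\varepsilon>0$.*

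*Proof.* Termination follows from Step 1 above. By (F) and compactness, $\mathcal B_R$ is covered by finitely many valid options with $c_i<g$ on $O_i\cap\mathcal B_R$. Let their indices be at most $N^*$.

During the first $E$ episodes, $N_0\le\max\{N^*,\nu(E)\}$, which also bounds the number of failures. For all but finitely many $e$ one has $\nu(e)\ge N^*$, and then $\hat J_0(x_0^e)<g(x_0^e)$. Such an episode costs less than $g(x_0^e)$ unless it contains a failure. ∎

A fallback is now built from a CLF alone. The construction combines the inf-convolution of Clarke et al. (1997) with short probes of the unknown velocities.

**Theorem 3.** *If $H$ is bounded, then $\mathcal F(V,H)$ is absorbable, and hence regulable.*

*Proof.* Fix $v_0\ge\sup_{H\cup\{0\}}V$. It suffices to reach the bounded set $\{V\le v_0+1\}$. Let $v>v_0+1$ be the initial value of $V$. The function $\tilde V:=\min\{V,v+3\}$ has a global Lipschitz constant $L\ge1$, which the controller knows. For $k\ge1$, define
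$$\alpha_k:=\frac{2^{-k}}{L^2},\qquad \delta_k:=\frac{\alpha_k}k,\qquad W_k(x):=\min_{\hat x}\Big(\tilde V(\hat x)+\frac{\|x-\hat x\|^2}{2\alpha_k}\Big).$$
Then $W_k\ge0$ is $L$-Lipschitz and $\tilde V-2^{-k-1}\le W_k\le\tilde V$.

Let $\hat x$ be a minimizer and $\zeta:=(x-\hat x)/\alpha_k$. Keeping $\hat x$ fixed, and varying it, respectively give
$$W_k(x+\Delta)\le W_k(x)+\langle\zeta,\Delta\rangle+\frac{\|\Delta\|^2}{2\alpha_k},\qquad \langle\zeta,b\rangle\le\mathcal D_b\tilde V(\hat x) \tag{6}$$
for all $\Delta,b\in\mathbb R^n$. Taking $b=\zeta$ shows $\|\zeta\|\le L$.

Starting with $k=1$, the fallback repeats the following round while $V(x)>v_0+1$.

1. Compute $\hat x$ and $\zeta$ at the current state $x$.
2. For $i=1,\dots,k$, hold $a_i$ for the time $\delta_k/k^2$, stopping early if the state moves by $\alpha_k/(2k)$. Record the mean velocity $b_i$.
3. Hold the $a_i$ with least $\langle\zeta,b_i\rangle$ for the time $\delta_k$, stopping early if the state moves by $\alpha_k/2$.
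4. If $W_k$ has not fallen by at least $\delta_k/k$ over the round, increase $k$ by one.

A round moves the state by at most $\alpha_k$, so it changes $W_k$ and $\tilde V$ by at most $2^{-k}$. For each $k$, at most one round increases $W_k$. Passing from $W_k$ to $W_{k+1}$ adds at most $2^{-k-1}$. Hence $W_k(x)\le v+3/2$ at the start of every round, and $\tilde V\le v+9/4$ at all times. The state thus remains in the compact set $K:=\{V\le v+3\}$.

Since $\tilde V(\hat x)\le W_k(x)<v+3$, one has $\tilde V=V$ near $\hat x$. Also $V(\hat x)\ge V(x)-L^2\alpha_k\ge v_0+1/2$. On the compact set $\{v_0+1/2\le V\le v+3\}$, condition (3) holds with $w\ge\bar w>0$. By (6),
$$\min_{u\in\mathbb U}\langle\zeta,f(\hat x,u)\rangle\le-\bar w .$$

The plant is bounded and Lipschitz on $K\times\mathbb U$. In what follows, $o(1)$ refers to $k\to\infty$, uniformly over rounds. For large $k$ no hold stops early, and $b_i=f(\hat x,a_i)+o(1)$. By density of the $a_i$, the chosen action $a$ satisfies $\langle\zeta,f(\hat x,a)\rangle\le-\bar w+o(1)$.

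The probes last $\delta_k/k$ in total, so the displacement over the round is $\Delta=\delta_k(f(\hat x,a)+o(1))$. In particular $\|\Delta\|^2/\alpha_k=O(\delta_k/k)$. Now (6) yields
$$W_k(x+\Delta)-W_k(x)\le\delta_k(-\bar w+o(1))\le-\delta_k/k$$
for all large $k$. Hence $k$ stays bounded. As $W_k\ge0$, each value of $k$ is used in finitely many rounds, and the fallback terminates. ∎

Boundedness of $H$ cannot be relaxed. The obstruction resembles the diagonal arguments of Gold (1967): a controller must either stay in a bounded region, which may have no exit, or keep leaving regions just before their exits open.

**Theorem 4.** *Let $n\ge2$, let $\mathbb U$ have at least two points, and let $\rho(0,a^*)=0$ for some $a^*\in\mathbb U$. Let $V$ be $C^\infty$, positive definite and radially unbounded, with positive definite Hessian at the origin and no other critical point. Let $H$ be open and unbounded, and let $R>0$.*

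*Then there are a plant $f_0$ and a state $x_0$ with the following property. For every local controller and every $\varepsilon>0$, there is a forward complete, $C^\infty$, control-affine plant $f\in\mathcal F(V,H)$ such that*

- *$f=f_0$ outside $H$, and $\|f-f_0\|\le\varepsilon$ everywhere;*
- *with probability at least $1-\varepsilon$, the trajectory from $x_0$ never enters $\mathcal B_R$.*

*Proof. Step 1: coordinates.* The flow of $\nabla V/\|\nabla V\|^2$ identifies $\mathbb R^n\setminus\{0\}$ with $(0,\infty)\times\Sigma$, where $\Sigma:=\{V=1\}$. Write points as $(s,\sigma)$ with $s=V$. The manifold $\Sigma$ is compact, and it is connected because $n\ge2$. Fix a chart $(y,z)\in\mathbb R\times\mathbb R^{n-2}$ on $\Sigma$ and the arc $A:=\{0\le y\le1,\ z=0\}$.

Choose levels $s_j$ of $V$, each meeting $H$, with $s_1>\max\{3,\max_{\mathcal B_R}V\}$ and $s_{j+1}\ge s_j+2$. On a connected manifold, any point can be moved to any other by a diffeomorphism smoothly isotopic to the identity (Milnor, 1965, §4). After first contracting $A$ within the chart, this gives such a diffeomorphism $\psi_j$ of $\Sigma$ with $\{s_j\}\times\psi_j(A)\subset H$.

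Join the isotopies into a smooth family $\Psi_s$ with $\Psi_{s_j}=\psi_j$, and change coordinates by $(s,\sigma)\mapsto(s,\Psi_s(\sigma))$. In the new coordinates still $V=s$, and
$$Z:=\bigcup_j\{s_j\}\times A\subset H .$$

*Step 2: the plants.* Choose

- a smooth $\phi\ge0$ on $(0,\infty)\times\Sigma$ whose zero set is $Z$;
- a smooth $\kappa\ge0$ on $\Sigma$, compactly supported in the chart, with $\kappa(0,0)=0$ and $\kappa>0$ on the rest of $A$;
- an affine $\lambda:\mathbb U\to[0,1]$ with $\lambda(u_\downarrow)=0$ and $\lambda(u_\uparrow)=1$ for some $u_\downarrow,u_\uparrow\in\mathbb U$.

For a smooth $\gamma\ge0$ to be chosen below, define on $\{s\ge2\}$
$$\dot s=\lambda(u)-(1-\lambda(u))\,\phi(s,\sigma),\qquad \dot y=-\kappa(\sigma)-\gamma(s,\sigma),\qquad \dot z=0, \tag{7}$$
with $\sigma$ at rest outside the chart. On $\{V\le1\}$ put $\dot x=-\nabla V$. In between, use a smooth convex combination of the two fields.

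This plant is smooth and control-affine. It is forward complete since $\dot V\le1$. Under $u_\downarrow$ one has $\dot V<0$ off $Z\cup\{0\}$, so (3) holds.

Moreover, *no input lets $s$ cross a level $s_j$ downward while $\sigma\in A$*. Indeed, just below $s_j$ one then has $\frac{\mathrm d}{\mathrm dt}(s_j-s)\le\phi\le C(s_j-s)$, and Gronwall's inequality applies.

Let $f_0$ be the plant with $\gamma=0$, and let $x_0$ be the point $(s,y,z)=(s_1,1,0)$. Along any trajectory of $f_0$ from $x_0$, the coordinate $y$ equals the positive decreasing solution $y_0(t)$ of $\dot y=-\kappa(y,0)$. Hence $\sigma\in A$ and $s\ge s_1$ forever.

*Step 3: hiding the exits.* Run the controller on $f_0$, and let $G$ be the event that $s$ is bounded. Choose $N$ with
$$\Pr\big(G\text{ and }\sup s\ge s_N-1\big)\le\varepsilon/2 .$$
Outside $G$, every level $s_{j+1}$ is reached and is never recrossed downward. So there are times $T_j$ with
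$$\Pr\big(\text{not }G\text{ and }s(T_j)<s_{j+1}\big)\le\varepsilon2^{-j-1}.$$

For $j\ge N$, take a smooth $\gamma_j\ge0$ with $\gamma_j(s_j,0,0)>0$ and compact support in
$$H\cap\{|s-s_j|<1,\ |y|<y_0(T_j),\ \|z\|<1\}.$$
Let $f$ be the plant with $\gamma:=\sum_{j\ge N}\gamma_j$, scaling each $\gamma_j$ so that $\|f-f_0\|\le\varepsilon$.

Exclude the events displayed above, which have total probability at most $\varepsilon$. Then the trajectory of $f_0$ misses the closed set $\operatorname{supp}\gamma$. On $G$, it stays below $s_N-1$. Outside $G$, it misses $\operatorname{supp}\gamma_j$ before $T_j$ because $y\ge y_0(T_j)$, and afterwards because $s\ge s_{j+1}$. By locality, $f$ has the same trajectory, which never enters $\mathcal B_R$.

*Step 4: $f$ is of finite value.* Apply $u_\downarrow$ from any state. If $s\le2$ at some time, then $x\to0$. Otherwise $s$ and $\sigma$ converge by monotonicity, and the limit is an equilibrium of (7). The only such equilibria are the points $(s_j,0,0)$ with $j<N$.

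In the latter case $\sigma\in A$ from some time on. At such a time, apply $u_\uparrow$ until $s\ge s_N$, and then apply $u_\downarrow$ forever. If this trajectory also converged to one of the equilibria, then $\sigma$ would remain in $A$, since $y$ is nonincreasing with limit $0$. But $s$ would cross $s_N$ downward, which is impossible.

Thus every state can be brought into $\{V\le1\}$ in finite time. There $\dot x=-\nabla V$ for every input, so $\|x(t)\|\le Ce^{-ct}\|x(0)\|$. Applying $a^*$ and using $\rho(x,a^*)=O(\|x\|)$ shows that $J^*$ is finite, and that it is $O(\|x\|)$ near the origin. ∎

**Remark 2.** All these plants are ultimately bounded under the same constant input $u_\downarrow$, and only the bound depends on the plant. The radius in the definition of absorbability must therefore be common to the class for Theorem 1 to hold.

The next result shows that repetition is essential for near-optimality, even if a global CLF and its decay rate are known.

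**Theorem 5.** *Let $n=3$, $\mathbb U=[-1,1]^3$ and $\rho=\|x\|^2$. For every local controller and every $x_0\ne0$, there is a plant of finite value on which the controller's total cost is almost surely infinite. This plant satisfies $\frac{\mathrm d}{\mathrm dt}\|x\|^2\le-2\|x\|^2\exp(-\|x\|^{-3})$ for all inputs.*

*Proof.* Write $\tau:=-\ln\|x\|$ and $\sigma:=x/\|x\|$, and put $\eta_j:=e^{-3j}$. Take finite $4\eta_j$-separated subsets $P_j$ of the unit sphere with at least $c\eta_j^{-2}$ points, where $c>0$ is fixed. Draw $\xi_j\in P_j$ uniformly and independently. Consider $\dot x=u\times x-a(x)x$ with
$$a:=\operatorname{dist}(\tau,\mathbb Z)+\exp(-e^{3\tau})+\sum_{j\ge1}\big(\eta_j-|\tau-j|-\|\sigma-\xi_j\|\big)_+ .$$
The function $a$ is bounded and Lipschitz in $(\tau,\sigma)$. Hence $a(x)x$, extended by zero, is Lipschitz on $\mathbb R^3$. The stated decay holds, and $\dot\tau=a>0$, $\dot\sigma=u\times\sigma$.

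In zone $j$, defined by $|\tau-j|\le1/2$, one may rotate $\sigma$ to $\xi_j$ in time at most $\pi$ and keep it there. Then $\dot\tau\ge\max\{|\tau-j|,\eta_j\}$. The zone is therefore left in time at most $\pi+2+6j$, at a cost $O(je^{-2j})$. These costs are summable, so the plant is of finite value.

Now fix $\omega$, a large $j$, and all $\xi_i$ with $i\ne j$. Run the controller on the plant with the $j$-th summand removed. Let $t_j$ be the time at which $\tau=j-1/2$. Passing from $\tau=j$ to $\tau=j+1/2$ takes at least $e^{3j}-\ln2>e^{2j}$. So the state is in zone $j$ throughout $[t_j,t_j+e^{2j}]$, where it incurs a cost of at least $1/e$.

During this interval $\sigma$ travels at most $\sqrt3e^{2j}$. It therefore comes within $\eta_j$ of at most $1+\sqrt3e^{2j}/(2\eta_j)$ points of $P_j$, a fraction $O(e^{-j})$. For every other value of $\xi_j$, locality shows that the full plant follows the same arc.

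By the Borel–Cantelli lemma, almost surely all but finitely many zones cost at least $1/e$. On a bounded time interval the trajectory depends on finitely many $\xi_j$, so it is jointly measurable in $\omega$ and $(\xi_j)$. Fubini's theorem gives a fixed sequence $(\xi_j)$ with infinite cost for almost every $\omega$. ∎

Theorems 1, 3 and 4 combine into the following characterization.

**Theorem 6.** *Let $n,\mathbb U,\rho,V$ be as in Theorem 4, and let $H$ be open. The following are equivalent:*

1. *$H$ is bounded.*
2. *$\mathcal F(V,H)$ is absorbable.*
3. *$\mathcal F(V,H)$ is regulable.*
4. *For some $p>0$, one local controller achieves $x(t)\to0$ with probability at least $p$, for every forward complete plant in $\mathcal F(V,H)$ and every initial state.*

## 4. Case study and discussion

Osinenko et al. (2020) study the non-holonomic integrator $\dot x=(u_1,\,u_2,\,x_1u_2-x_2u_1)^\top$ with $\mathbb U=[-1,1]^2$ and $\rho=0.1\|x\|^2+2\|u\|^2$. The function
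$$V(x)=\Big(\sqrt{x_1^2+x_2^2}-|x_3|\Big)^2+x_3^2$$
satisfies (3) for this system everywhere (Clarke, 2011).

Let the dynamics be altered inside a known ball in any locally Lipschitz way that leaves the plant of finite value. Inputs may be reversed or mixed, drift may be added, and $V$ may cease to be a CLF there. By Theorems 1 and 3, one controller drives all these plants to the origin.

This includes every smooth system $\dot x=g_1(x)u_1+g_2(x)u_2$ that agrees with the integrator outside the ball and whose Lie brackets span $\mathbb R^3$ everywhere. Indeed, by the Chow–Rashevskii theorem such a system reaches the origin in finite time, and this time tends to zero with the initial state.

Theorem 1 also applies to large classes for which no CLF is known at all.

**Corollary 1.** *One SH controller, depending only on $n,\mathbb U,\rho$, regulates all plants $f$ of finite value with the following property. There is a plant $f_\infty$ with $f_\infty(cx,u)=cf_\infty(x,u)$ for $c>0$, under which every state can be steered asymptotically to zero, and $\max_u\|f-f_\infty\|=o(\|x\|)$ as $\|x\|\to\infty$.*

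*Proof.* It suffices to build a fallback. Call a *table* a pair of positive integers $(R,\ell)$, $\ell\ge2$, together with finitely many pairs $(O,p)$ of rational balls and plans, where the balls cover the unit sphere. Enumerate the tables and start with the first.

While $\|x\|>R$, apply a plan whose ball contains $x/\|x\|$, aborting if the norm grows by the factor $\ell$. If the plan is aborted or fails to halve the norm, pass to the next table. Whenever $\|x\|\le R$, perform (S1) and (S2) at level $0$ with target $\mathcal B_1$, and stop on success.

Lemma 1 and compactness give finitely many pairs $(O,p)$ under which $f_\infty$ takes all unit vectors into $\mathcal B_{1/4}$, within a bounded set. The rescaled fields $c^{-1}f(c\,\cdot,u)$ tend to $f_\infty$ uniformly on bounded sets as $c\to\infty$. By Gronwall's inequality, the table with these pairs and sufficiently large $\ell$ and $R$ is never discarded.

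So the table changes finitely often, and all later executions of options start in one fixed ball. By Step 1 of the proof of Theorem 1, one of them succeeds. ∎

These results concern the information that a guarantee requires, and $\mathcal{AC}$ is an exhaustive search with no claim to efficiency. It uses exact measurements and arbitrarily short holds. Neither Lyapunov stability during learning nor a plant-independent bound on the transient is asserted. With a model and a global CLF, the method of Osinenko et al. (2020) does bound the overshoot, at a fixed sampling period.

## 5. Conclusion

For unknown locally Lipschitz plants of finite value, learning to converge is possible exactly when a common ball can be reached. A CLF is therefore needed only near infinity, and under the hypotheses of Theorem 4 it cannot be waived on any unbounded open set. The same knowledge yields near-optimal cost in almost all repeated runs when the value function is continuous, whereas finite cost in a single run cannot be guaranteed in general.
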